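\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{abstract}
This paper asks whether compositional barrier certificates can match the best centralized controller. We consider $N$ discrete-time stochastic control subsystems with independent noises, and a finite-horizon specification given by a deterministic finite automaton whose atomic propositions are product sets. Our certificates are linear combinations of products of local functions. We show that this class is closed, up to any prescribed error and uniformly in $N$, under joint optimization over the inputs of all subsystems. Consequently, a number of products independent of $N$ certifies the optimal satisfaction probability to within $\eps$ in three situations: arbitrary interconnections with likelihood-ratio gains below a threshold independent of $N$; mean-field interconnections with log-Lipschitz kernels; and rings, lattices and other fragile graphs with uniformly bounded degrees and gains. In the third, the local functions live on blocks of bounded size and the certificate may depend on the initial state. The last two need no small-gain condition. The certified probability is approached by local controllers under a supervisor that handles a bounded number of aggregate quantities. The number of products and the inverse gain threshold are at most towers of exponentials of height linear in the horizon. We prove that such towers are unavoidable, both for the threshold and for certificates with one factor per subsystem.
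\end{abstract}

\title[Sum-Product Barrier Certificates]{Sum-Product Barrier Certificates of Network-Independent Size for Finite-Horizon Automata Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Barrier certificates bound the probability that a stochastic system violates a specification by means of a supermartingale inequality \cite{Ku,PJP}. They extend to controller synthesis against automata \cite{JSZ}. Suitable versions are complete when the certificate may be a general function of the whole state \cite{AGIR,Xue}. For a network of $N$ subsystems, however, such a function is out of reach, since its domain grows exponentially with $N$.

Anand, Lavaei and Zamani \cite{ALZ} proposed to assemble the certificate from functions of single subsystems. They consider a deterministic finite automaton (DFA) over product sets, combine scalar sub-barrier certificates by a maximum under a small-gain condition, and switch between local controllers according to the automaton. Their stated goal is a controller together with a tight bound on the satisfaction probability, but their conditions are offered only as sufficient ones. This leaves a basic question open. Can a compositional construction approach the \emph{optimal} probability, with an effort per subsystem that does not grow with $N$?

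Known near-optimality results for large networks, such as those for weakly coupled, mean-field and sparse models \cite{AM,GGL,QWL}, concern rewards that are summed or averaged over the subsystems. There a small fraction of the subsystems can be neglected. This is not possible here, because a single subsystem can falsify a proposition. The closest earlier work is that of Wang, Sun and Haesaert \cite{WSH} and its sequel \cite{WLSH}; see also \cite{QWLH,WDLH}. For decoupled dynamics and a \emph{decoupled} policy, they show that the satisfaction probability of a DFA is a sum of products of local functions. We adopt this form. The restriction on the policy can be very costly, though. An automaton couples the decisions even of independent subsystems, for instance by asking them to be in their targets at a common, unspecified time (cf.\ Remark~\ref{rem:coord}). Optimizing jointly over all inputs destroys the exact product structure.

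Our main contribution is that the structure survives approximately, with bounds independent of $N$ (Theorem~\ref{thm:closure}). Fix the horizon, the number of propositions and an accuracy, and let the noises be independent. Then every subsystem has one vector-valued sub-barrier certificate that serves for all networks and all automata. The optimal value against worst-case internal inputs is, within that accuracy, a linear function of the entrywise product of these vectors (Theorem~\ref{thm:universal}).

From this we obtain certificates of network-independent size that are nearly tight for the true centralized optimum (Theorem~\ref{thm:main}). The result covers arbitrary topologies with sufficiently small likelihood-ratio gains, log-Lipschitz mean-field coupling, and fragile bounded-degree graphs with bounded gains. In the last case subsystems are grouped into bounded blocks, which may depend on the initial state. We then construct the corresponding hybrid controller (Theorem~\ref{thm:controller}). The constants are towers of height linear in the horizon, so these results describe what composition can achieve and are not a practical algorithm for long horizons. Theorem~\ref{thm:lower} shows that such towers are necessary for the gain threshold and for certificates with one factor per subsystem.

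Several ideas come from elsewhere. Theorem~\ref{thm:universal} is an approximate, probabilistic relative of the Feferman--Vaught theorem \cite{FV}, for which non-elementary blow-ups are known \cite{GJL}. The use of prices and independent rounding comes from Shapley--Folkman theory \cite{AE,Ca}. Random separators go back to \cite{Ba}, and the lower bounds iterate the polynomial test for equality \cite{KN}.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the infinity norm, $\|\cdot\|_1$ for the $1$-norm, and $s^\pm=\max\{\pm s,0\}$. Products, exponentials, logarithms and minima of vectors are taken entrywise. For $C\subseteq[N]$, $x_C=(x_i)_{i\in C}$. Towers are defined by $\exp_0(s)=s$ and $\exp_{n+1}(s)=2^{\exp_n(s)}$.

\subsection{Subsystems and Their Interconnection}

\begin{definition}
A \emph{subsystem} is a tuple $\mathfrak S_i=(X_i,U_i,W_i,P_i)$. The state set $X_i$ is a Borel space. The external and internal input sets $U_i,W_i$ are nonempty compact metric spaces. The Borel kernel $P_i(\cdot\mid x_i,u_i,w_i)$ gives the law of the next state and, for each $x_i$, is continuous in $(u_i,w_i)$ in total variation. The kernel may depend on time, which we omit from the notation.
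\end{definition}

This includes all finite models. It also includes $x_i(k+1)=f_i(x_i(k),u_i(k),w_i(k))+\varsigma_i(k)$, where $f_i$ is Borel and continuous in the inputs and the noise has a density.

Let $X,U,W$ be the products of the $X_i,U_i,W_i$ over $i\in[N]$. Let $\E^{x,u,w}$ denote integration against $\bigotimes_iP_i(\cdot\mid x_i,u_i,w_i)$. An \emph{interconnection} is given by Borel maps $h_i:X\to W_i$, and its next state has this product law with $w=h(x)=(h_i(x))_i$. In particular, the noises of different subsystems are independent throughout the paper.

Each subsystem comes with fixed countable dense subsets of $U_i$ and $W_i$. For bounded Borel $B$, the map $(u,w)\mapsto\E^{x,u,w}B$ is uniformly continuous. Hence the infima and suprema in the recursions below may be restricted to those subsets, and they define Borel functions.

\subsection{Specifications Expressed by DFA}
As in \cite{ALZ}, atomic propositions are product sets. There are $r\ge1$ of them, and the $j$th holds on the Borel set $\prod_iX_i^j$. Let $L(x)\subseteq[r]$ be the set of propositions that hold at $x$. A specification consists of a DFA $\mathcal A=(Q,q_0,2^{[r]},\delta,F)$ and a horizon $T\ge1$. It is violated if $\mathcal A$ rejects the word $L(x(0))\cdots L(x(T))$. We abbreviate $q^x=\delta(q,L(x))$, and $q(k)$ is the state of $\mathcal A$ before it reads $L(x(k))$.

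Define $V_T(q,x)=\bar V_T(q,x)=\mathbf 1[q^x\notin F]$ and
\begin{align}
V_k(q,x)&=\inf_{u\in U}\E^{x,u,h(x)}V_{k+1}(q^x,\cdot),\label{eq:V}\\
\bar V_k(q,x)&=\inf_{u\in U}\sup_{w\in W}\E^{x,u,w}\bar V_{k+1}(q^x,\cdot).\label{eq:Vbar}
\end{align}
By dynamic programming, $V_0(q_0,a)$ is the infimum of the violation probability from $x(0)=a$ over all centralized, randomized, history-dependent controllers. The function $\bar V_k\ge V_k$ treats the internal inputs as adversarial.

\begin{problem}
Given $\eps>0$, certify a violation probability of at most $V_0(q_0,a)+\eps$, and synthesize a corresponding controller, using local functions whose number and dimension per subsystem do not depend on $N$.
\end{problem}

\section{Sum-Product Control Barrier Certificates}

\begin{definition}
Bounded Borel functions $\B_k:Q\times X\to\R$, $0\le k\le T$, form a \emph{control barrier certificate} (CBC) if, for all $q$, $x$ and $k<T$,
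\begin{equation}\label{eq:cbc}
\B_T(q,x)\ge\mathbf 1[q^x\notin F],\qquad
\inf_{u\in U}\E^{x,u,h(x)}\B_{k+1}(q^x,\cdot)\le\B_k(q,x).
\end{equation}
The CBC is \emph{$\eps$-tight at $a$} if $\B_0(q_0,a)\le V_0(q_0,a)+\eps$.
\end{definition}

Backward induction gives $\B_k\ge V_k\ge0$. Suppose that, under a controller $\nu$, the process $\B_k(q(k),x(k))$ increases by at most $\eta$ per step in conditional mean. Taking expectations then gives
\begin{equation}\label{eq:sound}
\Pp^a_\nu\{\text{the specification is violated}\}\le\B_0(q_0,a)+T\eta .
\end{equation}

\begin{definition}
A \emph{sum-product function} of \emph{size} $R$ and \emph{width} $K$ is a function
\[
x\mapsto\Big\langle c,\prod_{C\in\mathcal P}b_C(x_C)\Big\rangle=\sum_{l}c_l\prod_{C\in\mathcal P}b_{C,l}(x_C),
\]
with at most $R$ terms and $\|c\|_1\le R$. Here $\mathcal P$ is a partition of $[N]$ into blocks of at most $K$ elements, and each $b_{C,l}$ is Borel with values in $[0,1]$. A CBC has size $R$ and width $K$ if every $\B_k(q,\cdot)$ has this form, with $\mathcal P$ and the factors $b_C$ independent of $q$. We call these factors its \emph{sub-barrier certificates}.
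\end{definition}

For a common partition, sizes add under sums and multiply under products.

\begin{remark}
Products are used because expectation factors over independent subsystems. The proof of the composition theorem in \cite{ALZ} bounds the expectation of a maximum by the maximum of the expectations, which is not valid in general. We make no use of that theorem.
\end{remark}

\section{Compositional Construction of CBC}

\subsection{Closure under Joint Optimization}
The following theorem is the core of the paper.

\begin{theorem}\label{thm:closure}
Let $R\ge1$ be an integer, $\eta\in(0,1)$ and $m=\lceil13R/\eta\rceil$. There are an integer $R'\le\exp_3(O(m^2))$ and a map $\chi$ from the nonempty countable subsets of $[0,1]^R$ to $[0,1]^{R'}$ with the following property. For every $c\in\R^R$ with $\|c\|_1\le R$, there is $c'\in\R^{R'}$ with $\|c'\|_1\le R'$ such that
\begin{equation}\label{eq:closure}
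\bigg|\inf_{y_1\in Y_1,\dots,y_N\in Y_N}\Big\langle c,\prod_{i=1}^Ny_i\Big\rangle-\Big\langle c',\prod_{i=1}^N\chi(Y_i)\Big\rangle\bigg|\le\eta
\end{equation}
for all $N$ and all such sets $Y_1,\dots,Y_N$. Moreover, $\chi(Y)$ is a Borel function of any sequence enumerating $Y$.
\end{theorem}

The proofs of all theorems are in the Appendix. Replacing $c$ by $-c$ gives the same statement for suprema. No convexity is assumed. After taking logarithms, only boundedly many subsystems can make a large contribution that matters, and it is enough to count the candidates of each type. The other contributions are small, so their sum is nearly convex and is described by finitely many prices.

Applying Theorem~\ref{thm:closure} twice per time step gives sub-barrier certificates that are computed once and for all.

\begin{theorem}\label{thm:universal}
Fix $T$, $r$ and $\eta\in(0,1)$. There is $R\le\exp_{O(T)}(r+1/\eta)$ such that one can assign
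\begin{itemize}
\item to every subsystem with its sets $X_i^1,\dots,X_i^r$, Borel maps $b_{i,k}:X_i\to[0,1]^R$ that depend on these data only, and
\item to every DFA over $2^{[r]}$, vectors $c_{k,q}$ with $\|c_{k,q}\|_1\le R$ that depend on this DFA only,
\end{itemize}
so that, for every finite collection of subsystems and all $k,q,x$,
\[
\Big|\bar V_k(q,x)-\Big\langle c_{k,q},\prod_ib_{i,k}(x_i)\Big\rangle\Big|\le\eta .
\]
The map $b_{i,k}$ uses only the kernels at times $k,\dots,T-1$.
\end{theorem}

The implied constants in both theorems are absolute.

\subsection{Tight Certificates for Interconnected Systems}
Theorem~\ref{thm:universal} needs no assumption on the coupling, but it concerns $\bar V$. To reach the true optimum $V$, we quantify the effect of internal inputs.

\begin{definition}
A subsystem has \emph{gain at most $\gamma$} if
\[
P_i(\cdot\mid x_i,u_i,w)\le e^{\gamma}P_i(\cdot\mid x_i,u_i,w')\qquad\text{for all }x_i,u_i,w,w'.
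\]
\end{definition}

This is the likelihood-ratio condition familiar from differential privacy \cite{DMNS}. Consider additive noise whose log-density is $\lambda$-Lipschitz, such as Laplace or logistic noise. The gain is then at most $\lambda$ times the largest displacement that a change of $w$ can cause.

\begin{definition}[cf.\ \cite{Dv}]\label{def:fragile}
A graph is \emph{fragile with profile $K(\cdot)$} if, for every $\theta>0$, there is a random vertex set that contains each vertex with probability at most $\theta$, and whose removal always leaves components with at most $K(\theta)$ vertices.
\end{definition}

For a ring, take the indices in a uniformly random residue class modulo $s=\lceil1/\theta\rceil$. This gives $K(\theta)=2s$. For a subgraph of $\mathbb Z^d$, take the vertices with some coordinate in a uniformly random class modulo $s=\lceil d/\theta\rceil$. This gives $K(\theta)=s^d$.

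\begin{theorem}\label{thm:main}
There is an absolute integer constant $C_0$ such that the following holds for every $N$, every specification with $r$ product-set propositions and horizon $T$, and every $\eps\in(0,1)$. Put $R^*=\exp_{C_0T}(r+1/\eps)$.
\begin{enumerate}
\item[(a)] \emph{Arbitrary interconnections.} If all gains are at most $1/R^*$, there is a CBC of size $R^*$ and width $1$ that is $\eps$-tight at every state.

\item[(b)] \emph{Mean-field interconnections.} Suppose that, for all $i$, $h_i(x)=\sum_jz_j(x_j)\in W_i=[0,1]^d$ with Borel maps $z_j\ge0$, and
\[
P_i(\cdot\mid x_i,u_i,w)\le e^{\gamma\|w-w'\|}P_i(\cdot\mid x_i,u_i,w').
\]
Then there is a CBC of size $\exp_{C_0T}(r+d+\gamma+1/\eps)$ and width $1$ that is $\eps$-tight at every state.

\item[(c)] \emph{Sparse interconnections.} Suppose that all gains are at most $\gamma$. Suppose also that $h_i$ depends only on the states of $i$ and its neighbors in an undirected graph of maximum degree $\Delta$ that is fragile with profile $K(\cdot)$. Then there is a random CBC of size $R^*$ and width $K(\theta)$, where $\theta=2^{-(1+\gamma)R^*}(\Delta+1)^{-T}$, such that
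\[
\E\,\B_0(q_0,a)\le V_0(q_0,a)+\eps\qquad\text{for all }a\in X .
\]
In particular, at every state some CBC of this size and width is $\eps$-tight.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:finite}
In (b) and (c), $\gamma$ may be arbitrarily large. The certificate in (c) is determined by a union of samples of the random set in Definition~\ref{def:fragile}. For rings and lattices that set takes at most $s$ values. Hence a list of at most $2^s$ certificates, a number independent of $N$, contains an $\eps$-tight one for every state.
\end{remark}

\section{Controller and Probability Computation}

\subsection{Controller Structure}
Condition \eqref{eq:cbc} contains an infimum over the joint input. It can be approached online by local controllers under a supervisor that does not need the joint state.

\begin{theorem}\label{thm:controller}
For all $R$, $r$ and $\eta\in(0,1)$ there is a number $H$ such that every CBC of size $R$, of any width, admits a randomized controller that satisfies \eqref{eq:sound} and has the following structure. The supervisor stores the time and the automaton state. In each step it
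\begin{itemize}
\item receives at most $H$ sums, taken over blocks, of locally computed numbers;
\item selects at most $H$ blocks according to locally computed types from a finite set, and sends each of them one of at most $H$ commands;
\item broadcasts at most $H$ numbers.
\end{itemize}
Each block computes its input from these messages, its own state and internal input, and private randomness.
\end{theorem}

\subsection{Probability Computation}
We count arithmetic, comparisons, rounding, $\exp$, $\log$ and evaluations of the local model data as unit operations on real numbers.

\begin{corollary}
Fix the specification, $\eps$, and the constants in one of the cases of Theorem~\ref{thm:main}. In case (c), let the graph be a ring or a subgraph of a fixed lattice $\mathbb Z^d$, given with its coordinates. Suppose that the sets $X_i,U_i$, and in cases (a) and (c) also $W_i$, have bounded cardinality. Then, given $a$, one can compute $V_0(q_0,a)$ to within $\eps$, and construct a controller with violation probability at most $V_0(q_0,a)+2\eps$, in $O(N)$ operations.
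\end{corollary}

Indeed, in the constructions of the Appendix the coefficient vectors and the supervisor's finite tables do not depend on the network. Each factor is tabulated from one block of bounded size. In case (c), one takes the certificate with the least $\B_0(q_0,a)$ from the list in Remark~\ref{rem:finite}. It remains to apply Theorem~\ref{thm:controller} with $\eta=\eps/T$.

\section{Limits of Compositional Certificates}

The next theorem shows that the towers in Theorem~\ref{thm:main}(a) have the right height up to a constant factor. It also shows that the gain bound in part (c) cannot be dropped.

\begin{theorem}\label{thm:lower}
Consider the specification that one product set is visited by time $T$. In (i) and (ii), let $n\ge1$ and $T=2n+4099$.
\begin{enumerate}
\item[(i)] There are two finite subsystems of gain zero and a state $a$ with $V_0(q_0,a)=0$ such that every CBC of width $1$ that is $\frac14$-tight at $a$ has size at least $\exp_n(0)$.
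\item[(ii)] For all sufficiently large $N$, there are an interconnection of $N$ finite subsystems with gains at most $1/\exp_n(0)$ and a state at which every $\frac18$-tight CBC of size $R$ and width $K$ satisfies $RK\ge N/16$.
\item[(iii)] For $T=3$ and every $N\ge3$, there are a ring of $N$ finite subsystems, of infinite gain, and a state at which every $\frac18$-tight CBC of size $R$ and width $K$ satisfies $RK\ge N/8$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:coord}
In the example for (i), the first subsystem visits its target at a time that is uniform over $4096$ values. The second must fix its own visiting time before any label reveals information. Controllers that see only their own state and the automaton state, as in \cite{ALZ,WSH}, therefore succeed with probability $1/4096$, while the optimum is $1$. Some further coordination, as in Theorem~\ref{thm:controller}, is thus necessary.
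\end{remark}

\begin{remark}
Bounded degree alone does not permit efficient approximation. Fix a rational $\gamma\in(0,1]$ and a cubic graph. Let each subsystem choose a bit and then fail with probability $(1+\gamma d_i/3)/N$, where $d_i$ counts its neighbors with the same bit. The gains are at most $\gamma$. If $e$ edges are uncut, the probability of no failure is $\exp(-1-2\gamma e/(3N))+O(1/N)$. Maximum cut in cubic graphs is NP-hard to approximate within some constant factor \cite{AK}. Hence computing $V_0$ to within some $\eps(\gamma)>0$ is NP-hard.
\end{remark}

\section{Case Studies}

We check the hypotheses of Theorem~\ref{thm:main} for the two types of network studied in \cite{ALZ}. The model parameters are assumed bounded, and the noise variances bounded away from zero, uniformly in $N$.

\subsection{Room Temperature Network}
Each room exchanges heat with its two neighbors on a ring and is subject to additive Gaussian noise. Suppose that temperatures are saturated to a fixed compact interval. The mean before saturation then ranges over a bounded set. The density in the interior and the masses at the endpoints are therefore bounded above and away from zero. So the gains are uniformly bounded, and part (c) applies for any conduction factors.

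Without saturation, Gaussian noise has infinite gain. Suppose that $x_i(k+1)=f_i(x_i,u_i)+w_i+\varsigma_i$ with bounded $w_i$. Condition the next state to lie within a suitable distance $O(\sqrt{\log(NT/\eps)})$ of $f_i$. This changes each kernel by at most $\eps/(NT)$ in total variation, and hence every violation probability by at most $\eps$. For fixed $T,r,\eps$, the conditioned model has gain $O(\sqrt{\log N})$. On a ring, part (c) gives certificates for it of the same size $R^*$ and of width $e^{O(\sqrt{\log N})}$.

\subsection{Network of Kuramoto Oscillators}
Here $x_i$ is a phase modulo $2\pi$, and the coupling term is proportional to $\frac1N\sum_j\sin(x_j-x_i)$. For fixed $x_i$, this is an affine function of $\sum_jz_j(x_j)\in[0,1]^2$, where $z_j=\frac1{2N}(1+\cos x_j,\,1+\sin x_j)$. A wrapped Gaussian density has a Lipschitz logarithm. Hence part (b) applies with $d=2$, for any coupling strength and with no approximation of the sine.

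\section{Discussion}

For finite-horizon automata over product sets and independent noises, sum-product certificates approach the centralized optimum with a size independent of the network, under each of the three coupling hypotheses of Theorem~\ref{thm:main}. In these settings the horizon, rather than the number of subsystems, is the source of difficulty. Our tower lower bounds use very large local state sets. It remains open how far the bounds improve for small or smooth local models. For continuous state sets, we have not addressed the numerical representation of the sub-barrier certificates.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Let $\opt$ be the infimum in \eqref{eq:closure}. Put $\Phi(t)=\ip{c}{e^{-t}}$ and $M=m^7$. Note that $m\ge13R$.

\smallskip\noindent\emph{Step 1: logarithms.}
For $J\subseteq[R]$, call $a\in[0,m]^R$ a \emph{$J$-shadow} of $y\in[0,1]^R$ if $a_l=-\log y_l$ for $l\in J$ and $a_l\le-\log y_l$ for $l\notin J$. Let $A^J(Y)$ be the possibly empty set of $J$-shadows of points of $Y$. Put
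\[
\mathcal F_J=\{t\in[0,m]^R:\ t_l=m\text{ for all }l\notin J\}.
\]
Given $y_i\in Y_i$, let $s=-\sum_i\log y_i$, $J=\{l:s_l\le m\}$ and $t=\min\{s,m\}\in\mathcal F_J$. Decreasing the coordinates outside $J$ shows that
\begin{equation}\label{eq:sh1}
t\in\sum_iA^J(Y_i),\qquad \Phi(t)\le\Big\langle c,\prod_iy_i\Big\rangle+\frac Rm .
\end{equation}
Conversely, if $t\in\mathcal F_J$ and each $a_i$ is a $J$-shadow of $y_i$, then
\begin{equation}\label{eq:sh2}
\Big\langle c,\prod_iy_i\Big\rangle\le\Phi(t)+R\Big(\Big\|\sum_ia_i-t\Big\|+\frac1m\Big).
\end{equation}
For $l\in J$ this uses that $e^{-s}$ is $1$-Lipschitz on $[0,\infty)$. For $l\notin J$, both $e^{-t_l}$ and $\prod_iy_{il}$ lie between $0$ and $e^{-m}+\|\sum_ia_i-t\|$.

\smallskip\noindent\emph{Step 2: additive statistics.}
Let $\Lambda=(m^{-3}\mathbb Z\cap[-1,1])^R$ be the set of prices. For $A\subseteq[0,m]^R$ and $\lambda\in\Lambda$, put
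\[
A^\circ=A\cap[0,m^{-4}]^R,\qquad g_A(\lambda)=\sup_{a\in A^\circ}\ip\lambda a ,
\]
with $g_A=0$ if $A^\circ$ is empty. Then $|g_A|\le m^{-3}$. The \emph{type} $\tau$ of $A$ records:
\begin{itemize}
\item whether $A^\circ$ is empty, in which case $\tau$ is called \emph{rigid};
\item the set $G_\tau$ of points of $m^{-7}\mathbb Z^R\cap[0,m]^R$ at distance less than $m^{-7}$ from $A$;
\item the function $\hat g_\tau$ obtained by rounding $g_A$ down to multiples of $m^{-7}$.
\end{itemize}
There are at most $\exp_2(O(m^2))$ types.

The \emph{statistics} of a family $A_1,\dots,A_N$ are the numbers $n_\tau$ of members of each type and the sums $g^\pm(\lambda)=\sum_i(g_{A_i}(\lambda))^\pm$. A \emph{reading} of the family is any vector $(\tilde n,\tilde g^+,\tilde g^-)$ within distance $1/m$ of $\min\{(n,g^+,g^-),M\}$.

Call $t\in[0,m]^R$ \emph{admissible} for a vector $(\tilde n,\tilde g^+,\tilde g^-)$ if there are a point $t_0\in[0,m]^R$ and a list of at most $m^6$ pairs $(\tau_j,v_j)$, with $v_j\in G_{\tau_j}$, such that:
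\begin{enumerate}
\item[(A1)] each type $\tau$ is listed at most $\tilde n_\tau+1/m$ times, and each rigid type at least $\tilde n_\tau-1/m$ times;
\item[(A2)] $\|t_0+\sum_jv_j-t\|\le1/m$;
\item[(A3)] for all $\lambda\in\Lambda$, we have $\tilde g^-(\lambda)\le M-1$ and
\[
\ip\lambda{t_0}\le\tilde g^+(\lambda)-\tilde g^-(\lambda)-\sum_j\hat g_{\tau_j}(\lambda)+\frac2m .
\]
\end{enumerate}
This notion refers neither to the family nor to $N$. Fix a reading for the next two claims.

\smallskip\noindent\emph{Claim 1. If $a_i\in A_i$ and $t=\sum_ia_i\in[0,m]^R$, then $t$ is admissible.}

Let $I=\{i:a_i\notin A_i^\circ\}$. It contains every index of rigid type. Since $\|t\|_1\le m^2$, we have $|I|\le m^6$. For $i\in I$, list the type of $A_i$ together with $a_i$ rounded down to the grid. Put $t_0=\sum_{i\notin I}a_i$. Then (A1) and (A2) hold.

For $i\notin I$ we have $g_{A_i}(\lambda)\ge\ip\lambda{a_i}\ge-\|a_i\|_1$. Hence $g^-(\lambda)\le m^2+m^3$, which gives the first part of (A3). Moreover, the number
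\[
\ip\lambda{t_0}+g^-(\lambda)+\sum_{i\in I}g_{A_i}(\lambda)
\]
is at most $g^+(\lambda)$, and also at most $2m^2+2m^3\le M$. It is therefore at most $\tilde g^+(\lambda)+1/m$. The second part of (A3) follows, because $\tilde g^-\le g^-+1/m$ and $\hat g$ is rounded down.

\smallskip\noindent\emph{Claim 2. If $t$ is admissible, there are independent, finitely valued random points $a_i\in A_i$ with $\E\|\sum_ia_i-t\|\le10/m$.}

Counts are integers, $2/m<1$, and the list has fewer than $M$ entries. So (A1) allows us to assign the entries to distinct indices of the listed types, and the resulting set $I$ contains every index of rigid type. For $i\in I$, choose $a_i\in A_i$ within $m^{-7}$ of its assigned grid point.

For $i\notin I$ and $\lambda\in\Lambda$, choose $a_i(\lambda)\in A_i^\circ$ with $\ip\lambda{a_i(\lambda)}\ge g_{A_i}(\lambda)-1/(mN)$. Put $z(\lambda)=\sum_{i\notin I}a_i(\lambda)$. Since $\tilde g^-\le M-1$, the statistic $g^-$ has not been truncated, so $g^-\le\tilde g^-+1/m$. We also have $g^+\ge\tilde g^+-1/m$ and $\sum_{i\in I}g_{A_i}\le\sum_j\hat g_{\tau_j}+1/m$. Thus (A3) gives
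\[
\ip\lambda{z(\lambda)}\ge g^+(\lambda)-g^-(\lambda)-\sum_{i\in I}g_{A_i}(\lambda)-\frac1m\ge\ip\lambda{t_0}-\frac6m .
\]
Let $\|\xi\|_1\le1$, and round $\xi$ \emph{down} to $\lambda\in\Lambda$. The vector $z(\lambda)$ may be very large, but it is nonnegative. Since $\|t_0\|_1\le m^2$,
\[
\ip\xi{z(\lambda)}\ge\ip\lambda{z(\lambda)}\ge\ip\xi{t_0}-\frac7m .
\]
By separation, there is a probability vector $\omega$ on $\Lambda$ such that $\bar z=\sum_\lambda\omega_\lambda z(\lambda)$ satisfies $\|\bar z-t_0\|\le7/m$.

Let each $i\notin I$ draw $\lambda_i$ independently from $\omega$, and put $a_i=a_i(\lambda_i)$. The sum of these points has mean $\bar z$, and $\|\bar z\|\le2m$. The variance of its $l$th coordinate is at most $m^{-4}\bar z_l$. Its expected distance from $\bar z$ is therefore at most $(2Rm^{-3})^{1/2}\le1/m$. The indices in $I$ add an error of at most $1/m$, and so does (A2). This proves the claim.

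\smallskip\noindent\emph{Step 3: decoding.}
Let $\phi(Y)\in[0,1]^D$ list, for all $J$, the type indicators of $A^J(Y)$ and the numbers $(g_{A^J(Y)}(\lambda))^\pm$. Here $D\le\exp_2(O(m^2))$. Then $\sum_i\phi(Y_i)$ lists the statistics of all the families $(A^J(Y_i))_i$. Each $A^J(Y)$ is a countable union of boxes, one for each point of $Y$. So $\phi$ is obtained by countable suprema, infima and thresholds, and is Borel.

For $s\in[0,M]^D$, let $\Psi(s)$ be the infimum of $\Phi(t)$ over all $J$ and all $t\in\mathcal F_J$ admissible for the $J$-part of $s$. Put $\Psi(s)=0$ if there is no such pair. Then $|\Psi|\le R$. Claim~1 with \eqref{eq:sh1}, and Claim~2 with \eqref{eq:sh2}, show that
\begin{equation}\label{eq:decode}
\Big\|s-\min\Big\{\sum_i\phi(Y_i),M\Big\}\Big\|\le\frac1m
\ \Longrightarrow\
\opt-\frac{11R}m\le\Psi(s)\le\opt+\frac Rm .
\end{equation}

\smallskip\noindent\emph{Step 4: a Bernstein polynomial.}
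Put $\pi=\prod_ie^{-\phi(Y_i)}$ and $\kappa=\lceil Dm^3e^{2M}\rceil$. Let $\hat\pi$ have independent coordinates, with $\kappa\hat\pi_j$ binomial with parameters $\kappa$ and $\pi_j$. The function $\ell(v)=\min\{-\log v,M\}$ is $e^M$-Lipschitz on $[0,1]$. By Chebyshev's inequality, $s=\ell(\hat\pi)$ satisfies the hypothesis of \eqref{eq:decode} with probability at least $1-1/m$. Since $|\opt|\le R$,
\[
|\E\Psi(\ell(\hat\pi))-\opt|\le\frac{11R}m+\frac{2R}m\le\eta .
\]
The expectation is a polynomial in $\pi$ of degree at most $\kappa$ in each variable. Its coefficients depend only on $c$, $R$ and $m$. Their absolute values sum to at most $R3^{\kappa D}$, because $\sum_j\binom\kappa j2^{\kappa-j}=3^\kappa$. Each monomial factors as $\pi^\alpha=\prod_ie^{-\ip\alpha{\phi(Y_i)}}$.

Let $c'$ be the coefficient vector, and let $\chi(Y)=(e^{-\ip\alpha{\phi(Y)}})_{\alpha\in\{0,\dots,\kappa\}^D}$. Padding both with zeros to length $R'=R3^{\kappa D}\le\exp_3(O(m^2))$ completes the proof.
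\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For $\sigma\subseteq[r]$, inclusion--exclusion gives
\begin{equation}\label{eq:label}
\mathbf 1[L(x)=\sigma]=\sum_{\sigma'\supseteq\sigma}(-1)^{|\sigma'\setminus\sigma|}\prod_i\mathbf 1\big[x_i\in X_i^j\text{ for all }j\in\sigma'\big].
\end{equation}
Suppose that the functions $g(q,\cdot)$ have size $R$, width $1$ and common factors. By \eqref{eq:label}, the functions
\[
x\mapsto g(q^x,x)=\sum_\sigma\mathbf 1[L(x)=\sigma]\,g(\delta(q,\sigma),x)
\]
have size $3^rR$, width $1$ and common factors. The new factors are the old ones multiplied by the local indicators in \eqref{eq:label}. In particular, $\bar V_T$ has the required form exactly.

Assume that $\bar V_{k+1}$ is uniformly approximated by $\ip{c_{k+1,q}}{\prod_ib_{i,k+1}}$. By independence, the integral of this function under $\E^{x,u,w}$ is $\ip{c_{k+1,q}}{\prod_i\psi_i(x_i,u_i,w_i)}$, where $\psi_i=\int b_{i,k+1}\,dP_i$. Apply Theorem~\ref{thm:closure} with accuracy $\eta/(2T)$, first to the supremum over $w$ and then to the infimum over $u$. With inputs ranging over the countable dense sets, the successive factors are
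\[
b_i'(x_i,u_i)=\chi\big(\{\psi_i(x_i,u_i,w_i)\}_{w_i}\big),\qquad b_i''(x_i)=\chi'\big(\{b_i'(x_i,u_i)\}_{u_i}\big),
\]
where $\chi,\chi'$ are the maps from the two applications. They are Borel and involve only subsystem $i$. The new coefficients are determined by the old ones.

Replacing $q$ by $q^x$ as above gives $b_{i,k}$ and $c_{k,q}$. The recursion \eqref{eq:Vbar} is nonexpansive in the supremum norm, so the error grows by at most $\eta/T$ per step. Each step adds a bounded number of exponentials to the size. Finally, pad all vectors to a common length.
\end{proof}

The proof of Theorem~\ref{thm:main} uses two lemmas.

\begin{lemma}\label{lem:perturb}
Let $\mu_i,\mu_i'$ be probability measures on $X_i$ with $e^{-\gamma}\mu_i\le\mu_i'\le e^\gamma\mu_i$. The integrals of a sum-product function of size $R$ and width $1$ against $\bigotimes_i\mu_i$ and $\bigotimes_i\mu_i'$ differ by at most $R\gamma$.
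\end{lemma}

\begin{proof}
It suffices to treat one product $\prod_ib_i$. Put $p_i=\int(1-b_i)\,d\mu_i$, and define $p_i'$ likewise. Let $f(s)=\prod_i(1-e^{-s}p_i)$ for $s\ge0$. Then $f'(s)$ is the probability that exactly one of $N$ independent events with probabilities $e^{-s}p_i$ occurs, so $f'\le1$. Hence $\prod_i(1-p_i')\le f(\gamma)\le\prod_i(1-p_i)+\gamma$. The reverse inequality follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $Z^1,Z^2,\dots$ be i.i.d.\ subsets of $[N]$ with $\Pp\{i\in Z^1\}\le2^{-n}$ for all $i$. Given weights $p_i\ge0$, let $\mu_s$ be the total weight of $Z^1\cup\dots\cup Z^s$. For $\gamma\ge0$, put $\osc(\mu)=\min\{\mu,\exp(-e^{-\gamma}\mu)\}$. Then
\[
\sum_{j=0}^{n-1}\E\osc(\mu_{2^j})\le7+2\gamma .
\]
\end{lemma}

\begin{proof}
Put $\rho=e^{-\gamma}$ and $\alpha=\E\min\{\mu_1,1\}$. Subadditivity gives $\E\osc(\mu_s)\le s\alpha$.

Let $\mu'$ be the weight of $Z^{s+1}$, and let $\zeta$ be the weight of its intersection with $Z^1\cup\dots\cup Z^s$. Since $\mu_s+\mu'=\mu_{s+1}+\zeta$,
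\[
e^{-\rho\mu_{s+1}}-e^{-\rho(\mu_s+\mu')}\le\rho\zeta e^{-\rho\mu_s}.
\]
Given $Z^1,\dots,Z^s$, the right side has mean at most $2^{-n}\rho\mu_se^{-\rho\mu_s}\le2^{-n}$. Also $\E e^{-\rho\mu_1}\le1-\rho\alpha/2$. By induction, $\E e^{-\rho\mu_s}\le e^{-s\rho\alpha/2}+s2^{-n}$. Therefore
\[
\E\osc(\mu_s)\le\min\{s\alpha,e^{-s\rho\alpha/2}\}+s2^{-n}.
\]
Now sum over $s=2^j$. The minima with $s\alpha\le1$ contribute at most $2$. So do those with $s\rho\alpha/2\ge1$, because $e^{-v}\le1/v$. At most $2+2\gamma$ other minima remain, each at most $1$. The terms $s2^{-n}$ contribute at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\eps/(8T)$. Suppose that $(V_k')$ is a CBC and that $|\hat V_k-V_k'|\le\eta$ for all $k$. Substitution in \eqref{eq:cbc} shows that
\begin{equation}\label{eq:shift}
\B_k=\hat V_k+(2(T-k)+1)\eta
\end{equation}
is a CBC, and $\B_0\le V_0'+4T\eta$. The shift increases the size by at most one. In (a) and (c), $R$ is the size given by Theorem~\ref{thm:universal} for this $\eta$. We take $C_0$ large enough that $R^*\ge29TR/\eps$.

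\smallskip\noindent(a) The functions $\bar V_k$ form a CBC. Apply \eqref{eq:shift} to their approximations from Theorem~\ref{thm:universal}. Let $\gamma\le1/R^*$ bound the gains. By Lemma~\ref{lem:perturb}, $\E^{x,u,w}\bar V_{k+1}(q,\cdot)$ varies by at most $2\eta+R\gamma$ as $w$ varies. Comparing \eqref{eq:V} with \eqref{eq:Vbar} gives $\bar V_0\le V_0+T(2\eta+R\gamma)$. Thus $\B_0\le V_0+6T\eta+TR\gamma\le V_0+\eps$.

\smallskip\noindent(b) We approximate $V_k$ itself, by backward induction from the exact representation of $V_T$. Let $\hat V_{k+1}$ have size $R$ and width $1$. For $w\in[0,1]^d$, put
\[
f_w(q,x)=\inf_u\E^{x,u,(w,\dots,w)}\hat V_{k+1}(q,\cdot).
\]
By Lemma~\ref{lem:perturb}, $f_w$ is $R\gamma$-Lipschitz in $w$. For each fixed $w$, Theorem~\ref{thm:closure} gives $\hat f_w$ within $\eta/(2T)$ of $f_w$, of size $R'$ and width $1$, with factors independent of $q$.

Let $z(x)=\sum_jz_j(x_j)$ and $\pi=\prod_je^{-z_j(x_j)}$. Let $\hat\pi$ be the binomial estimate of $\pi$ of order $\kappa$, as in Step~4 above. Put $\ell(v)=\min\{-\log v,1\}$. This function is $e$-Lipschitz and $\ell(\pi)=z(x)$. Hence
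\[
\Big|\sum_v\Pp\{\hat\pi=v\}\,\hat f_{\ell(v)}(q,x)-f_{z(x)}(q,x)\Big|\le\frac\eta{2T}+2R\gamma\sqrt{d/\kappa}.
\]
For $\kappa=1+\lceil d(4TR\gamma/\eta)^2\rceil$, the right side is at most $\eta/T$.

Each $\Pp\{\hat\pi=v\}$ is a polynomial in $\pi$, and so is a sum-product function of $x$ of size $3^{\kappa d}$. The sum over $v$ therefore has size $(\kappa+1)^d3^{\kappa d}R'$. Replace $q$ by $q^x$, using \eqref{eq:label}, to obtain $\hat V_k$. Each step adds at most $\eta/T$ to the error and a bounded number of exponentials to the size. Apply \eqref{eq:shift} with $V'=V$, enlarging $C_0$ if necessary.

\smallskip\noindent(c) We make the internal inputs adversarial only near a separator. For $S\subseteq[N]$, let $S_k$ be the set of vertices within graph distance $k$ of $S$. Put
\[
W_k^S(x)=\{w\in W:\ w_i=h_i(x)\text{ for all }i\notin S_{k+1}\}.
\]
Define $V_k^S$ by \eqref{eq:Vbar}, with the supremum restricted to $W_k^S(x)$. This set contains $h(x)$, so $(V_k^S)$ is a CBC.

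Fix $k$. Partition $[N]$ into the singletons of $S_k$ and the components left after removing $S_k$. Regard each block $C$ as a subsystem with state $x_C$ and inputs $u_C,w_C$. At time $t\ge k$, a member $i$ uses $w_i$ if $i\in S_{t+1}$, and uses $h_i(x)$ otherwise. In the latter case $i$ and all its neighbors lie outside $S_k$, so $h_i(x)$ depends only on $x_C$. From time $k$ on, $V^S$ is therefore the function $\bar V$ of these block subsystems. A singleton $\{i\}\subseteq S_k$ is just $\mathfrak S_i$. Theorem~\ref{thm:universal} now gives an $\eta$-approximation of $V_k^S$ of the form
\[
\hat V_k^S(q,x)=\Big\langle c_{k,q},\ \beta_k^S(x_{[N]\setminus S_k})\prod_{i\in S_k}b_{i,k}(x_i)\Big\rangle ,
\]
where $\beta_k^S$ is the product of the factors of the components. The key point is that \emph{$c_{k,q}$ and $b_{i,k}$ do not depend on $S$}. Let $\B^S$ be the CBC obtained from \eqref{eq:shift}.

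Fix $k<T$, $q$, $x$ and $u$. Put $p_{il}(w_i)=\int(1-b_{i,k+1,l})\,dP_i(\cdot\mid x_i,u_i,w_i)$ and $p_{il}=\sup_{w_i}p_{il}(w_i)$. The gain bound gives $e^{-\gamma}p_{il}\le p_{il}(w_i)\le p_{il}$. With $\mu^{(l)}=\sum_{i\in S_{k+1}}p_{il}$, it follows that
\[
\max\{0,1-\mu^{(l)}\}\le\prod_{i\in S_{k+1}}(1-p_{il}(w_i))\le\exp(-e^{-\gamma}\mu^{(l)}).
\]
So this product varies by at most $\osc(\mu^{(l)})$ as $w$ varies. The expectation of $\beta^S_{k+1}$ lies in $[0,1]^R$ and is the same for all $w\in W_k^S(x)$. Writing $c=c_{k+1,q^x}$, we obtain
\begin{equation}\label{eq:cut}
V_k^S(q,x)\le\E^{x,u,h(x)}V^S_{k+1}(q^x,\cdot)+2\eta+\sum_l|c_l|\osc(\mu^{(l)}).
\end{equation}

Let $n=\lceil4TR(7+2\gamma)/\eps\rceil\le(1+\gamma)R^*$. Draw $j$ uniformly from $\{0,\dots,n-1\}$. Let $S$ be the union of $2^j$ independent samples of the random set of Definition~\ref{def:fragile}, for the stated $\theta$. Then $\B^S$ has width $K(\theta)$. A ball of radius at most $T$ has at most $(\Delta+1)^T$ vertices. Hence $S_{k+1}$ is a union of $2^j$ i.i.d.\ sets, each containing any given vertex with probability at most $2^{-n}$.

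The weights $p_{il}$ do not depend on $S$. By Lemma~\ref{lem:scale}, the last sum in \eqref{eq:cut} has mean at most $R(7+2\gamma)/n\le2\eta$. Average \eqref{eq:cut} over $S$, and only then take the infimum over $u$. The functions $\tilde V_k=\E_SV_k^S$ satisfy
\[
\tilde V_k(q,x)\le\inf_u\E^{x,u,h(x)}\tilde V_{k+1}(q^x,\cdot)+4\eta .
\]
Thus $\tilde V_0\le V_0+4T\eta$, and $\E_S\B_0^S\le V_0+8T\eta=V_0+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:controller}]
We may assume that $R$ is an integer. At time $k$, the supervisor finds $L(x)$ from $r$ sums of local indicators, and so knows $q^x$. Write $\B_{k+1}(q^x,\cdot)=\ip c{\prod_Cb_C}$. Let $Y_C$ be the set of one-step expectations of $b_C$, at the current state and internal input, as $u_C$ ranges over its countable dense set. Block $C$ knows $Y_C$. In the notation of the proof of Theorem~\ref{thm:closure}, condition \eqref{eq:cbc} says that $\opt\le\B_k(q,x)$.

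The supervisor receives $\sum_C\phi(Y_C)$, truncates it at $M$, and rounds it down to multiples of $1/m$. This gives one of finitely many vectors $s$. For each $s$ that can occur, fix in advance a set $J$ and an admissible $t\in\mathcal F_J$ with $\Phi(t)\le\Psi(s)+R/m$, together with its list and its point $t_0$.

The network now carries out the proof of Claim~2. The supervisor broadcasts $J$, selects at most $m^6$ blocks of the listed types, and sends them their grid points. It receives the sums $z(\lambda)$ from the other blocks and broadcasts $\omega$. Each of those blocks draws its own price. Every block then applies an input whose point of $Y_C$ has the chosen shadow. All choices can be made Borel: take the first suitable index or input, and the optimal shadow or feasible $\omega$ of least Euclidean norm.

By Claim~2, \eqref{eq:sh2} and \eqref{eq:decode}, the conditional mean of $\B_{k+1}$ is at most
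\[
\Phi(t)+\frac{11R}m\le\opt+\frac{13R}m\le\B_k(q,x)+\eta .
\]
This gives \eqref{eq:sound}. The numbers of sums, commands and broadcast values depend only on $R$, $m$ and $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All subsystems below carry a clock. The DFA stays in $q_0$ until the target product set is visited.

\smallskip\noindent\emph{An equality test.}
Put $s_0=8$ and $s_{j+1}=s_j^{s_j/2}$. These numbers are powers of two. They satisfy $s_{j+1}\ge2^{s_j}$ and $\sum_j1/s_j\le1/4$. Let $E_0=[4096]$. Given a set $E_j$ with $s_j^4$ elements, identify it with the plane over the field of order $s_j^2$. Let $E_{j+1}$ be the set of graphs of polynomials of degree less than $s_j$. Then $|E_{j+1}|=s_j^{2s_j}=s_{j+1}^4$. Each member of $E_{j+1}$ is a subset of $E_j$ with $s_j^2$ points, and distinct members share fewer than $s_j$ points.

Suppose that at time $3$ a \emph{leader} and a \emph{follower} each hold an element of $E_n$. They perform $n$ rounds of two steps. In the first step, the leader replaces what it holds by a uniformly random element of it, while the follower waits. In the second, the follower replaces what it holds by an element of it selected by its input, while the leader waits. A subsystem that ends with $e\in E_0$ is in its target at time $2n+3+e$ and at no other time.

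If they start with equal elements, the follower can copy the leader, and they meet in the target surely. If they hold different elements of $E_{j+1}$, the leader's new element is available to the follower with probability at most $1/s_j$. So from different starting elements they meet with probability at most $1/4$, under every controller.

\smallskip\noindent(i) After one idle step, the leader draws $\alpha\in E_n$ uniformly. In the next step the follower's input selects $\beta\in E_n$. Then they run the test. Clearly $V_0(q_0,a)=0$.

Let $\B$ have size $R$ and width $1$, with $\B_0(q_0,a)\le1/4$. Let $B(\alpha,\beta)$ be its value at time $3$. Since $\B_3\ge V_3$, we have $B\ge0$, and $B(\alpha,\beta)\ge3/4$ for $\alpha\ne\beta$. By \eqref{eq:cbc}, $\E_\alpha\min_\beta B(\alpha,\beta)\le1/4$. Hence $B(\alpha,\alpha)\le1/2$ for at least half of all $\alpha$.

For two such elements $\alpha\ne\alpha'$, we have $B(\alpha',\alpha)-B(\alpha,\alpha)\ge1/4$. The leader's factors at $\alpha$ and $\alpha'$ are therefore at least $1/(4R)$ apart. They lie in a unit cube of dimension at most $R$, so
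\[
\exp_{n+3}(0)=\exp_n(4)\le|E_n|/2\le(4R+1)^R\le\exp_3(R).
\]
This gives $R\ge\exp_n(0)$.

\smallskip\noindent\emph{A sensitivity bound.}
Suppose that, in the first step, $N'$ subsystems draw independent uniform bits and all others wait. Suppose also that flipping any one bit always changes $V_1$ by at least $1/2$. We claim that every $\frac18$-tight CBC satisfies $RK\ge N'/8$.

Write $\partial_j$ for the change caused by flipping bit $j$. We have $\B_1\ge V_1$ and $\E(\B_1-V_1)\le1/8$, so $\E|\partial_j\B_1|\ge1/4$. On the other hand, for a product $f=\prod_Cb_C$ of $[0,1]$-valued factors and $j\in C$,
\[
\E|\partial_jf|\le2(1-\E b_C)\prod_{C'\ne C}\E b_{C'} .
\]
The numbers $(1-\E b_C)\prod_{C'\ne C}\E b_{C'}$ are probabilities of disjoint events, so they sum to at most $1$. Thus $\sum_j\E|\partial_jf|\le2K$, and $N'/4\le2KR$, as claimed.

\smallskip\noindent(ii) Put $\ell=\log_2|E_n|$, an integer with $\ell\ge4\exp_n(3)$. Take one leader and, for each $\alpha\in E_n$, a group of $\ell$ followers. The other $N'$ subsystems draw bits in the first step, keep them, and are always in their targets. For large $N$ we have $N'\ge N/2$. The internal input $w\in\{0,1\}$ of each follower is the parity of these bits.

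In the second step, each follower becomes \emph{willing} with probability $p_w=\frac12\,4^{(1-2w)/\ell}$. No other transition depends on $w$. Since $p_0\le2/3$,
\[
\log\frac{1-p_1}{1-p_0}\le\frac{p_0-p_1}{1-p_0}\le2\log\frac{p_0}{p_1}\le\frac6\ell\le\frac1{\exp_n(0)} .
\]
This bounds the gains as required.

In the third step, the inputs select an element of $E_n$ for the leader and for each follower. The only restriction is that an unwilling follower of group $\alpha$ cannot obtain $\alpha$. All of them then run the test. If some group is entirely willing, the target can be reached surely. Otherwise some follower differs from the leader, and the violation probability is at least $3/4$.

A given group is entirely willing with probability $4^{1-2w}/|E_n|$. Hence $V_1\le e^{-4}$ if $w=0$, and $V_1\ge\frac34\cdot\frac34$ if $w=1$. These bounds differ by more than $1/2$, so the sensitivity bound gives $RK\ge N/16$.

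\smallskip\noindent(iii) Subsystem $i$ first draws a bit $\xi_i$. It then stores a bit $y_i$ selected by its input. At time $3$ it enters its target if and only if $y_i+y_{i+1}=\xi_i$ modulo $2$, with cyclic indices. These equations are solvable exactly when $\sum_i\xi_i$ is even. So $V_1$ is the parity of the bits, and the sensitivity bound applies with $N'=N$.
\end{proof}

\end{document}
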